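# The Number of Optimal Solutions of $l_p$ Minimization for $0<p<1$

Claude

*Autonomous unpublished manuscript*

Let $A$ be a real $m\times n$ matrix of rank $m<n$. For all but finitely many $p\in(0,1)$, the optimal solutions of the problem $(P_p)$ (i.e., $\min_X\|X\|_p^p$ subject to $AX=b$) agree up to absolute value permutation. We ask how many optimal solutions this kind of uniqueness permits. The elementary upper bound is $\binom nm$. We prove the following for every $\varepsilon>0$. (1) There is $p_\varepsilon>0$ such that, for all large $m$ and all $n>m$, some system has at least $e^{-\varepsilon m}\binom nm$ optimal solutions for every $p<p_\varepsilon$, all of them permutations of one vector. (2) If $m$ is large and $n\ge m+m^{1/10}$, optimal solutions that agree up to absolute value permutation number at most $\exp(-m^{1/10})\binom nm$. (3) If $n$ is large and $m\ge\varepsilon n$, there is a nonempty open set of systems having $e^{-\varepsilon n}\binom nm$ solutions, each of which is the unique optimum on its own interval of $p$. In particular, the largest number of optimal solutions in $n$ unknowns is $2^{n-o(n)}$, whether they occur together or one after another.

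## 1. Introduction

A basic task in compressed sensing is to find a sparse solution of $AX=b$, where $A$ is a real $m\times n$ matrix of rank $m<n$. The direct formulation is

$$(P_0)\qquad \min_X\ \|X\|_0\quad\text{s.t.}\quad AX=b, \tag{1}$$

where $\|X\|_0$ counts the nonzero components of $X$. A common substitute is

$$(P_p)\qquad \min_X\ \|X\|_p^p=\sum_{i=1}^n|x_i|^p\quad\text{s.t.}\quad AX=b, \tag{2}$$

with $0<p\le1$. Under suitable conditions on $A$, a sufficiently sparse solution is the only optimal solution of $(P_p)$ (see [1–3]).

Less is known without such conditions. For $p<1$, every optimal solution uses linearly independent columns, so there are at most $\binom nm$ of them (cf. [4, 5]). For small $p$, they also solve $(P_0)$ [6], and the optimal set stops depending on $p$ [5]. For larger $p$, lowering the exponent can make the solution denser [7, 8]. Li, Peng, and Yue [8] introduced uniqueness *up to absolute value permutation*, that is, up to the order and signs of the components. They stated it for the sparsest optimal solution when $p$ is small, and they studied how one optimal solution replaces another as $p$ varies.

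How far is uniqueness up to absolute value permutation from actual uniqueness? The two ends of the range of $p$ suggest different answers. For generic data, $(P_0)$ has $\binom nm$ optimal solutions, but their components are unrelated and a small positive $p$ breaks the tie. For $(P_1)$, the upper bound theorem for polytopes [9] allows only $O(1.619^n)$ optimal vertices. Independent equations give $3^{n/3}$ optimal solutions for every $p<1$ (Example 2).

We know of no earlier study of this question. Permutations of a vector lying on a hyperplane are counted in [10], and exponentially long solution paths are known for the penalty parameter of convex models [11, 12]. Neither line of work addresses the optimal set of $(P_p)$.

We obtain three conclusions.

(1) For every $\varepsilon>0$, all large $m$, and all $n>m$, some system has at least $e^{-\varepsilon m}\binom nm$ optimal solutions, all permutations of one vector. This holds for every $p$ below a threshold depending only on $\varepsilon$ (Theorem 4).

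(2) Some loss is unavoidable. For large $m$ and $n\ge m+m^{1/10}$, optimal solutions that agree up to absolute value permutation number at most $\exp(-m^{1/10})\binom nm$ (Theorem 7).

(3) Breaking the ties does not remove the phenomenon. For large $n$ and $\varepsilon n\le m<n$, a nonempty open set of systems has $e^{-\varepsilon n}\binom nm$ solutions that take turns as the unique optimum when $p$ varies. The exponents used here are small and depend on the dimensions (Theorem 10).

## 2. The Number of Optimal Solutions of $l_p$ Minimization

All systems have full row rank, and $C$ denotes absolute constants. We write $\mathcal S_p$ for the optimal set of $(P_p)$. A solution is *basic* if the columns on its support are linearly independent. There are at most $\binom nm$ basic solutions. Following [8], $X$ is an *absolute value permutation* of $Y$ if $(|x_i|)$ is a permutation of $(|y_i|)$. We call $p\in(0,1)$ *regular* for a system if any two members of $\mathcal S_p$ are related in this way.

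**Lemma 1** (cf. [5, 8]). *For $0<p<1$, every optimal solution is basic. For each system, all but finitely many $p\in(0,1)$ are regular.*

*Proof.* If $X$ is not basic, there is a nonzero $h\in\ker A$ supported within the support of $X$. The function $\|X+sh\|_p^p$ is strictly concave near $s=0$, so $X$ is not optimal.

If $X$ is not an absolute value permutation of $Y$, then $\|X\|_p^p-\|Y\|_p^p$ is a nontrivial linear combination of real exponentials in $p$. It has finitely many zeros by Rolle's theorem. Apply this to each pair of basic solutions. □

Let $M(m,n)$ be the largest value of $|\mathcal S_p|$ over all $m\times n$ systems and their regular exponents.

*Example 2.* Divide $n=tm$ unknowns into $m$ groups of size $t$, and require each group to sum to $1$. For every $p\in(0,1)$ there are $t^m$ optimal solutions. For $t=3$ this is $3^{n/3}$. As $t\to\infty$, its ratio to $\binom nm$ tends to $m!/m^m=e^{-m+o(m)}$.

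These solutions are also optimal for $(P_1)$, and no example with that property can approach $2^n$. Indeed, two optimal solutions of $(P_1)$ never have opposite signs in a component. Thus $\mathcal S_1$ is a bounded affine section of an orthant. It has at most $n$ facets, and its basic members are vertices. The upper bound theorem [9] bounds their number by

$$2\max_j\binom{n-j}{j}\le 2\left(\frac{1+\sqrt5}{2}\right)^n .$$

To do better, we take many copies of a system with many basic solutions. One more equation then forces each basic solution to be used exactly once. Coupling blocks through a subset-sum equation is familiar from hardness proofs such as [4].

**Theorem 3.** *Let $2\le k\le l$ and $N=\binom lk$. There is a system with $Nk+1$ equations and $Nl+1$ unknowns whose optimal set is the same for all sufficiently small $p>0$ and has exactly $N!$ members. These are permutations of one vector with $Nk+1$ nonzero components.*

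*Proof.* Put $\tau_i=2^{2^i}$. A *block* is the system of $k$ equations

$$\sum_{i=1}^l x_iP(\tau_i)=P(0)\qquad\text{for all polynomials } P \text{ of degree less than } k. \tag{3}$$

By the Vandermonde determinant, no solution has fewer than $k$ nonzero components, and each $k$-subset $S$ supports exactly one solution $X_S$.

Let $\psi(X)=(-1)^{k+1}\sum_i\tau_i^kx_i$. Applying (3) to $P(\tau)=\tau^k-\prod_{i\in S}(\tau-\tau_i)$ gives

$$\psi(X_S)=\prod_{i\in S}\tau_i. \tag{4}$$

These $N$ numbers are distinct powers of $2$, so their sum $\Psi$ has $N$ ones in its binary expansion. A sum of $N$ powers of $2$ with a repeated term has fewer ones. Therefore $\sum_{j=1}^N\psi(X_{S_j})=\Psi$ if and only if $S_1,\dots,S_N$ lists each $k$-subset once.

Take $N$ blocks with unknown vectors $X^1,\dots,X^N$, one more unknown $z$, and the equation

$$Lz=\sum_{j=1}^N\psi(X^j)-\Psi+\delta, \tag{5}$$

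where $0<\delta\le1/2$ and $L>0$. This system has full row rank. Its basic solutions are of three kinds.

(a) Every $X^j$ is some $X_{S_j}$, and the $S_j$ are distinct. Then $z=\delta/L$. There are $N!$ such solutions, and they are permutations of one another.

(b) Every $X^j$ is some $X_{S_j}$, with a repetition. Then $Lz-\delta$ is a nonzero integer, so $|z|\ge1/(2L)$.

(c) One block has $k+1$ nonzero components, the others have $k$, and $z=0$. These solutions do not depend on $L$.

All three kinds have $Nk+1$ nonzero components. Let $\beta(X)$ be the product of their absolute values. Choose $\delta$ so small that $\beta$ is strictly smaller on (a) than on (b). This choice is independent of $L$. Then choose $L$ so large that $\beta$ is strictly smaller on (a) than on (c). Each of the finitely many basic solutions satisfies

$$\|X\|_p^p=Nk+1+p\ln\beta(X)+O(p^2).$$

By Lemma 1, the optimal set for small $p$ is exactly (a). □

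**Theorem 4.** *For each integer $k\ge2$ there is $p_k>0$ with the following property. For all $n>m\ge1$, some $m\times n$ system has the same optimal set $\mathcal F$ for all $p\in(0,p_k)$, the members of $\mathcal F$ are permutations of one vector with $m$ nonzero components, and*

$$|\mathcal F|\ge\binom nm\exp\left(-Cm\frac{\ln k}{k}-k^{4k}\right). \tag{6}$$

*Proof.* Put

$$\rho=n/m,\qquad t=\lceil\rho/k\rceil,\qquad l=\lfloor k\rho/t\rfloor .$$

Then $1\le\rho/t\le k$, so $k\le l\le k^2$. If $t>1$, then also $\rho/t\ge k/2$. Let $p_k<1$ be a threshold for Theorem 3 that works for all $l\in[k,k^2]$.

Let $N=\binom lk$ and $g=\lfloor m/(Nk+1)\rfloor$. Take $g$ independent copies of the system in Theorem 3. Bring the number of rows to $m$ by adding equations $y=1$ in new unknowns. Replace each column by $t$ identical copies. Since $lt\le k\rho$ and $t\le\rho$, there are now at most $n$ columns. Add zero columns to reach $n$.

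A basic solution uses no zero column and at most one copy of each other column. Hence, for $p<p_k$, the optimal set has the stated form and

$$|\mathcal F|=t^m(N!)^g. \tag{7}$$

To compare this with $\binom nm$, let $H(s)=s\ln s-(s-1)\ln(s-1)$ for $s\ge1$. This function is increasing and concave, with $H(1)=0$ and $1-1/s\le H(s)-\ln s\le1$. Consequently,

$$H(\rho)\le\ln t+H(\rho/t)+\frac2k,\qquad H(\rho/t)\le H(l/k)+H(1+1/k).$$

The standard entropy estimates are $\ln\binom nm\le mH(\rho)$ and $\ln N\ge kH(l/k)-\ln(l+1)$. Since $H(1+1/k)=O((\ln k)/k)$, they give

$$\ln\binom nm\le m\ln t+\frac mk\ln N+Cm\frac{\ln k}k. \tag{8}$$

Finally, $\ln N!\ge N\ln N-N$ and $gN\le m/k<(g+1)(N+1)$. Therefore

$$\frac mk\ln N-g\ln N!\le(N+1+g)\ln N+gN\le N^2+\frac{2m}k .$$

As $N^2\le k^{4k}$, this together with (7) and (8) proves (6). □

Conclusion (1) follows by fixing $k$ large in terms of $\varepsilon$.

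We turn to the upper bound. The next lemma is modeled on bounds for low levels in arrangements [13, 14], with the span of the violated constraints in place of their number. Its proof uses Seidel's halving argument [15] and a linear independence argument in the spirit of Alon and Kalai [16].

**Lemma 5.** *Let $f_1,\dots,f_K$ be affine functions on $\mathbf R^D$, with labels $a_1,\dots,a_K\in\mathbf R^R$, where $R\le K$. The number of distinct subspaces*

$$U(y)=\operatorname{span}\{a_i:f_i(y)>0\},\qquad y\in\mathbf R^D,$$

*is at most $2^{D+1}\big((K+D)(R+D)\big)^{D/2}/D!$.*

*Proof.* Choose one representative point for each subspace. Lower all $f_i$ slightly, so that none vanishes at a representative and the positive values stay positive. Add $D$ affine functions with independent gradients that are negative at every representative. Give each of them the same label in $\mathbf R^{R+1}\setminus\mathbf R^R$.

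After a small perturbation, any $D$ gradients are independent, no $D+1$ functions have a common zero, and the signs at the representatives are unchanged. Choose a linear function $\phi$ with compact sublevel sets on the cone where the added functions are nonpositive. We may also require that $\nabla\phi$ is not spanned by any $D-1$ gradients.

At a vertex $y$ of the arrangement, let $I(y)$ index the $D$ functions that vanish there. Then

$$\phi-\phi(y)=\sum_{i\in I(y)}\alpha_if_i,\qquad \alpha_i\ne0. \tag{9}$$

Fix one of the original subspaces $U$. The open cells with span $U$ lie in the cone, so $\phi$ attains its minimum over their closures at a vertex $y$. By (9), only one of the $2^D$ cells around $y$ satisfies $\phi\ge\phi(y)$. It is therefore the only one with span $U$, and $y$ determines $U$. Moreover,

$$a_i\notin U(y)\quad\text{for all } i\in I(y). \tag{10}$$

Otherwise, changing the sign of $f_i$ would give a second cell around $y$ with span $U$.

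It remains to count the vertices satisfying (10). At each of them, one of the two sign classes of the coefficients in (9) is a set $T$ of size $t\le D/2$. Fix $T$ and the sign of the remaining coefficients. Replacing $\phi$ by $-\phi$ if necessary, assume this sign is positive. List the corresponding vertices as $y_1,y_2,\dots$ in nondecreasing order of $\phi$.

Let $s<s'$. The functions indexed by $T$ vanish at $y_{s'}$, but not all those indexed by $I(y_s)$ do. By (9), some $i\in I(y_s)\setminus T$ has $f_i(y_{s'})>0$, and hence $a_i\in U(y_{s'})$.

By (10), we can choose $\xi_s\perp U(y_s)$ with $\langle a_i,\xi_s\rangle\ne0$ for all $i\in I(y_s)$. The polynomials

$$Q_s(\xi)=\prod_{i\in I(y_s)\setminus T}\langle a_i,\xi\rangle$$

satisfy $Q_s(\xi_s)\ne0$ and $Q_s(\xi_{s'})=0$ for $s<s'$. They are thus linearly independent. They are homogeneous of degree $D-t$ in $R+1$ variables, so the total number of vertices satisfying (10) is at most

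$$2\sum_{t\le D/2}\binom{K+D}t\binom{R+D-t}{D-t}\le\frac2{D!}\sum_{t\le D/2}\binom Dt(K+D)^t(R+D)^{D-t}.$$

Since $R\le K$, the bound follows. □

We need the next estimate with explicit dependence on $d$, because $d$ will grow with $m$.

**Lemma 6.** *Let $V\subseteq\mathbf R^n$ be an affine subspace of dimension $d\ge3$. If the members of $\mathcal F\subseteq V$ are absolute value permutations of one another, then*

$$|\mathcal F|\le\big(C\,d^{1/2}\,n^{5/6}\ln n\big)^d. \tag{11}$$

*Proof.* Identify $V$ with $\mathbf R^d$. The coordinates and their negatives become affine functions $\ell_1,\dots,\ell_{2n}$, whose gradients $a_i$ span $\mathbf R^d$. The multiset $\{\ell_i(x)\}$ is the same for all $x\in\mathcal F$.

For $x\in\mathcal F$, order the indices by decreasing $\ell_i(x)$, breaking ties by increasing index. The spans of the gradients in the initial segments form a flag

$$0=U_0\subset U_1\subset\dots\subset U_d=\mathbf R^d,\qquad \dim U_j=j.$$

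Let $w_j$ count the indices with $a_i\in U_j\setminus U_{j-1}$. Fix powers of two $W_1,\dots,W_d$, and let $\mathcal G$ consist of the points with $W_j\le w_j<2W_j$ for all $j$. At most $(C\ln n)^d$ such sets cover $\mathcal F$. We bound $|\mathcal G|$ in two ways.

Firstly, suppose that we know $U_{j-1}$ and the values $\ell_i(x)$ for $a_i\in U_{j-1}$. We then know the multiset of the other values, and in particular its maximum $v$. There are at most $2n/W_j$ candidates for $U_j$, because the sets $U_j\setminus U_{j-1}$ are disjoint for different candidates.

Given $U_j$, the $\ell_i$ with $a_i\in U_j\setminus U_{j-1}$ are nonconstant affine functions of a single real parameter. Their maximum is convex and is constant on no interval, so it equals $v$ for at most two values of the parameter. Thus each flag belongs to at most $2^d$ points of $\mathcal F$, and

$$|\mathcal G|\le\prod_{j=1}^d\frac{4n}{W_j}. \tag{12}$$

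Secondly, let $J$ be either the even or the odd members of $\{1,\dots,d-1\}$. For small $\eta>0$, the numbers $\ell_i(x)-i\eta$ realize our ordering without ties at every point of the finite set $\mathcal F$. Hence each $x$ has thresholds $c_j$ such that

$$U_j=\operatorname{span}\{a_i:\ell_i(x)-i\eta-c_j>0\}.$$

Apply Lemma 5 to the functions $\ell_i(x)-i\eta-c_j$ of the variables $(x,(c_j)_{j\in J})$. Label each by $a_i$, placed in the $j$th summand of $\bigoplus_{j\in J}\mathbf R^d$. Here

$$d\le D=d+|J|\le 3d/2,\qquad K=2n|J|,\qquad R=d|J|.$$

Since $D!\ge(d/e)^D$, there are at most $(Cnd)^{3d/4}$ partial flags $(U_j)_{j\in J}$.

Fix a partial flag arising from a point of $\mathcal G$. For a missing index $j$, both $U_{j-1}$ and $U_{j+1}$ are known. The set $U_{j+1}\setminus U_{j-1}$ contains $w_j+w_{j+1}$ gradients, counted by index, and one candidate for $U_j$ contains $w_j$ of them. Every other candidate contains at least one of the rest. So there are at most $1+w_{j+1}\le2W_{j+1}$ candidates, and

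$$|\mathcal G|\le4^d(Cnd)^{3d/4}\prod_{1\le j<d,\ j\notin J}W_{j+1}. \tag{13}$$

Multiply (12) by the two versions of (13). The factors $W_2,\dots,W_d$ cancel, leaving $|\mathcal G|^3\le C^dn^d(nd)^{3d/2}$. This proves (11). □

**Theorem 7.** *For all sufficiently large $m$ and all $n\ge m+m^{1/10}$,*

$$M(m,n)\le\exp(-m^{1/10})\binom nm. \tag{14}$$

*Proof.* Let $p$ be regular and put $d=\lceil m^{1/10}\rceil\le n-m$. Count the pairs $(X,I)$ in which $X\in\mathcal S_p$ and $I$ is a set of $m+d$ columns of rank $m$ containing the support of $X$.

The support of each $X$ extends to a basis, so $X$ occurs in at least $\binom{n-m}d$ pairs. For a given $I$, the solutions supported in $I$ form a $d$-dimensional affine subspace of $\mathbf R^{m+d}$, to which Lemma 6 applies. Using $\binom n{m+d}\binom{m+d}d=\binom nm\binom{n-m}d$, we obtain

$$\frac{|\mathcal S_p|}{\binom nm}\le\frac{\big(Cd^{1/2}(m+d)^{5/6}\ln(m+d)\big)^d}{\binom{m+d}d}\le\big(Cd^{3/2}m^{-1/6}\ln m\big)^d.$$

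The last base is $O(m^{-1/60}\ln m)$, which is below $1/e$ for large $m$. □

**Corollary 8.** *For all sufficiently large $m$ and all $n\ge m+m^{1/10}$,*

$$m^{1/10}\le\ln\frac{\binom nm}{M(m,n)}\le Cm\frac{(\ln\ln m)^2}{\ln m}. \tag{15}$$

*In particular, $\max_m M(m,n)=2^{n-o(n)}$.*

*Proof.* The left inequality is Theorem 7. For the right one, use Theorem 4 with $k=\lfloor\ln m/(8\ln\ln m)\rfloor$, for which $k^{4k}\le\sqrt m$. For the last assertion take $m=\lfloor n/2\rfloor$. □

The ties in Theorem 4 require special data. We now break them in such a way that every tied solution remains optimal for some exponent.

**Lemma 9.** *Let $0<q<1$, and suppose that every optimal solution for $(A,b,q)$ has $m$ nonzero components. If $(A',b',p)$ is sufficiently close to $(A,b,q)$, then each of its optimal solutions has the same support as an optimal solution for $(A,b,q)$.*

*Proof.* Let $(A_\nu,b_\nu,p_\nu)\to(A,b,q)$, with optimal solutions $Y_\nu$. Fix $X\in\mathcal S_q$. Its columns form an invertible matrix, so the perturbed systems have solutions converging to $X$. Hence $\limsup\|Y_\nu\|_{p_\nu}^{p_\nu}\le\|X\|_q^q$.

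The sequence $Y_\nu$ is therefore bounded, and the limit $Y$ of any convergent subsequence lies in $\mathcal S_q$. Since $Y$ has $m$ nonzero components and $Y_\nu$ has at most $m$, their supports eventually agree along that subsequence. □

**Theorem 10.** *Let $\varepsilon>0$, let $n$ be sufficiently large, and let $\varepsilon n\le m<n$. There is a nonempty open set of $m\times n$ systems $(A,b)$ with the following property. Each has at least $e^{-\varepsilon n}\binom nm$ solutions with distinct supports, and each of these is the unique optimal solution of $(P_p)$ for all $p$ in some open subinterval of $(0,1)$.*

*Proof.* Fix $k$ large in terms of $\varepsilon$ and put $s=\lfloor m/k\rfloor+2$. Take the system of size $(m-s)\times(n-s)$ constructed in Theorem 4. We have

$$\binom{n-s}{m-s}\ge\binom nm\Big/\binom ns,\qquad \ln\binom ns=O\Big(n\frac{\ln k}k\Big).$$

Thus its optimal set satisfies $|\mathcal F|\ge e^{-\varepsilon n}\binom nm$ for large $n$. Also $(n-s)/(m-s)\le k$, so $t=1$ in that construction. The system contains $r=gN$ blocks (3), where $1\le r\le s-2$.

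Firstly, we record an identity for a block solution $X_S$. Write

$$Q(\tau)=\prod_{i\in S}(1-\tau/\tau_i)=1-e_1\tau+e_2\tau^2-\cdots.$$

Applying (3) to $(1-Q)/\tau$ and $(Q-1+e_1\tau)/\tau^2$ gives $\sum_i x_i/\tau_i=e_1$ and $\sum_i x_i/\tau_i^2=e_1^2-e_2$. Hence

$$\sum_i\frac{x_i}{\tau_i}=\sum_{i\in S}\frac1{\tau_i},\qquad \Big(\sum_i\frac{x_i}{\tau_i}\Big)^2=2\sum_i\frac{x_i}{\tau_i^2}-\sum_{i\in S}\frac1{\tau_i^2}. \tag{16}$$

The first quantity determines $S$, since the $\tau_i$ are distinct powers of $2$.

On the $j$th block define $u_j=\kappa^j\sum_i x^j_i/\tau_i$, and put $u=\sum_{j=1}^r u_j$. For large $\kappa$, the values of $u$ at distinct members of $\mathcal F$ differ by at least $1$. By (16), there are a linear function $v$ and constants $\lambda_i$, one for each unknown, such that

$$\sum_ju_j(X)^2=v(X)-\sum_{i\in\operatorname{supp}X}\lambda_i\qquad(X\in\mathcal F). \tag{17}$$

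Choose $q\in(0,p_k)$ so small that

$$E(X)=\sum_{i\in\operatorname{supp}X}\lambda_i(1-|x_i|^q)$$

satisfies $|E(X)|<1/(4r)$ on $\mathcal F$.

Secondly, we perturb the system. Put $\alpha=(1-q)/2$, $c=q\alpha$, and $\sigma=(3r)^{-1/2}$. For small $\eta\ge0$, replace the unknowns by $x_i'=(1-\eta^2\alpha\lambda_i)x_i$, and add $s$ unknowns with the equations

$$\begin{aligned}
y_j&=1+\eta(u_j-u/r)&&(1\le j\le r),\\
y_{r+1}&=1-\eta\sigma u+\eta^2\alpha v,\\
y_{r+2}&=2^{1/q}(1+\eta\sigma u/2),\\
y_j&=1&&(r+2<j\le s).
\end{aligned} \tag{18}$$

This is an $m\times n$ system of full row rank that depends continuously on $\eta$. At $\eta=0$ and $p=q$, its optimal solutions correspond to $\mathcal F$ and have $m$ nonzero components. Let $p=q+\eta\theta$ with $\theta$ fixed. By Lemma 9, for small $\eta$ every optimal solution comes from a member of $\mathcal F$.

For $X\in\mathcal F$, Taylor's formula gives, up to errors $O(\eta^3)$,

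$$\begin{aligned}
\sum_i|x_i'|^p&=\|X\|_p^p-\eta^2c\sum_i\lambda_i|x_i|^q,\\
\sum_{j\le r}y_j^p&=r-\eta^2c\Big(\sum_ju_j^2-\frac{u^2}r\Big),\\
y_{r+1}^p+y_{r+2}^p&=1+2^{p/q}+\eta^2\Big(cv-\frac32c\sigma^2u^2+\sigma\theta u\ln2\Big).
\end{aligned}$$

The value of $\|X\|_p^p$ is the same throughout $\mathcal F$. Adding these expressions and using (17), we find that the objective equals

$$G(p)+\eta^2\Big(\frac c{2r}u(X)^2+\sigma\theta u(X)\ln2+cE(X)\Big)+O(\eta^3), \tag{19}$$

where $G$ does not depend on $X$.

Finally, given $Y\in\mathcal F$, take $\theta=\theta_Y=-cu(Y)/(r\sigma\ln2)$. For $X\ne Y$, the coefficient of $\eta^2$ in (19) at $X$ exceeds that at $Y$ by

$$\frac c{2r}\big(u(X)-u(Y)\big)^2+c\big(E(X)-E(Y)\big)>0.$$

As $\mathcal F$ is finite, a single small $\eta>0$ makes the solution corresponding to each $Y$ the unique optimum at $p=q+\eta\theta_Y$.

Apply Lemma 9 at each of these exponents. For all nearby data and exponents, every optimal solution has the prescribed support. It is unique because it is basic. □

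## 3. Conclusion

Uniqueness up to absolute value permutation leaves room for $\binom nm e^{-o(m)}$ optimal solutions when $p$ is small, uniformly in $n>m$. At regular exponents, the term $o(m)$ is at least $m^{1/10}$ once $m$ is large and $n\ge m+m^{1/10}$. When $m/n$ is bounded below, a nonempty open set of systems has $\binom nm e^{-o(n)}$ solutions that are uniquely optimal in turn. Both counts reach $2^{n-o(n)}$, and the base $2$ is best possible.

Two questions remain open. We have not determined the exact order of the middle term in (15). Also, Theorem 4 shows that the exponential growth rate at a fixed exponent tends to $2$ as $p\to0$, but we do not know its value at a prescribed exponent such as $p=1/2$.
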